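# Arbitrary spectra for shifted τ-preconditioned nonlocal Helmholtz matrices with unbounded complex-valued wave number

Claude

*Autonomous unpublished manuscript*

## Abstract

Adriani, Sormani, Tablino-Possio, Krause and Serra-Capizzano proved that shifted τ preconditioners cluster at 1 the singular values of a discretized fractional Helmholtz operator, for every unbounded complex-valued wave number $\mu$ with Riemann-integrable truncations. They left the eigenvalue counterpart open. We show that it is false. Along the $n\times n$ grids with $n+1$ a large prime, a suitable $\mu$ in this class and bounded negative shifts produce any prescribed sequence of spectra, with positive definite preconditioners. If the shift is the arithmetic average of $\mu$, all eigenvalues but two can be prescribed, with polynomially conditioned preconditioners. In both examples $\mu$ has arbitrarily small imaginary part, and it differs from an explicit real-analytic function only at the grid nodes. Conversely, if the shifts are bounded and $\mu$ grows at most polynomially at the boundary, the cluster can be lost only when the inverse preconditioner has norm at least $\exp(cn^2\log n)$ along a subsequence. The counterexamples do not cover a fixed continuous $\mu$ or the unshifted preconditioner.

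## 1 Introduction

This paper concerns the nonlocal Helmholtz problem

$$
\begin{cases}(-\Delta)^{\alpha/2}u(x)+\mu(x)u(x)=g(x), & x\in\Omega=(0,1)^2,\\ u(x)=0, & x\in\Omega^c,\end{cases}
$$

where $\alpha\in(1,2)$, the wave number $\mu$ is complex-valued, and

$$
(-\Delta)^{\alpha/2}u(x)=c_\alpha\,\mathrm{P.V.}\!\int_{\mathbb R^2}\frac{u(x)-u(y)}{|x-y|^{2+\alpha}}\,dy,\qquad c_\alpha=\frac{2^\alpha\Gamma(1+\alpha/2)}{\pi|\Gamma(-\alpha/2)|}.
$$

On an $n\times n$ grid, the centered differences of Hao, Zhang and Du [9] give a matrix $A_n=B_n+D_n(\mu)$, with $B_n$ two-level Toeplitz and $D_n(\mu)$ diagonal. Li, Chen, H.W. Sun and T. Sun [11] proposed the sine transform preconditioner $P_n=\tau(B_n)+\bar\mu_nI$. In practice the shift $\bar\mu_n$ is the average of $\mu$ over the grid.

The sequence $\{P_n^{-1}A_n\}_n$ was analyzed in [1] by generalized locally Toeplitz (GLT) techniques. Its singular values cluster at 1 for a wide class of unbounded complex-valued $\mu$, which we call admissible, and for all shifts of size $o(n^\alpha)$. The eigenvalue statements of [1] require either real data, or a bounded $\mu$ with nonnegative shifts. The unbounded complex-valued case is posed there as an open problem, and the size of the inverse preconditioner is named as the main difficulty. The companion paper [2] studies the specific case of power singularities.

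Our aim is to show that the singular value theorem of [1] has no eigenvalue counterpart. Along the grids with $n+1$ a large prime, its hypotheses put no restriction at all on the eigenvalues, even when $P_n$ is positive definite (Theorem 2). Up to two eigenvalues, the same holds when $\bar\mu_n$ is the grid average and $\|P_n^{-1}\|=O(n^6)$ (Theorem 3). The wave numbers constructed are continuous outside a countable subset of $\Omega$, and the shifts are negative.

Theorem 4 shows that such examples must be extreme. For bounded shifts and polynomial growth of $\mu$ at the boundary, the cluster persists whenever $\log\|P_n^{-1}\|=o(n^2\log n)$.

The construction starts from a real wave number for which $A_n$ and $P_n$ share a null vector, so that the pencil $A_n-zP_n$ is singular. It is known since Wilkinson [15] that eigenvalues are discontinuous at singular pencils, and Lotz and Noferini [12] display small unstructured perturbations that put them anywhere. Here only the diagonal and the shift may vary. Friedland [7] proved that a complex diagonal can give a matrix any spectrum, but his theorem does not locate that diagonal. Our diagonals must be samples of one almost everywhere continuous function. We therefore prove a local placement lemma at a common null vector, whose finiteness step is Friedland's principal minor argument.

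Section 2 collects the tools. Section 3 studies the lowest eigenvalue of $\tau(B_n)$ and the associated wave number. Section 4 contains the two counterexamples and the converse result, and Section 5 lists open problems.

## 2 Spectral tools

### 2.1 Notation and terminology

We set $s=\alpha/2$, $N=n^2$, $h=1/(n+1)$ and $\Omega_h=\{(ih,jh):1\le i,j\le n\}$. Vectors of size $N$ are identified with functions on $\Omega_h$, and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$.

The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. We always assume $n\ge n_0$, with $n_0=n_0(\alpha)$ large enough, and we put

$$
\mathcal N=\{n\ge n_0:\ n+1\text{ is prime}\}.
$$

### 2.2 Distribution and clustering

**Definition 1.** Let $X_n$ have size $N$, with $n$ ranging in an infinite set, and let $\psi$ be measurable on a set $D$ of finite positive measure. We write $\{X_n\}_n\sim_\lambda\psi$ if

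$$
\lim_{n\to\infty}\frac1N\sum_{j=1}^NF(\lambda_j(X_n))=\frac1{|D|}\int_DF(\psi)\qquad\text{for all }F\in C_c(\mathbb C).
$$

The relation $\sim_\sigma$ is defined likewise, with singular values and $|\psi|$.

In particular, $\{X_n\}_n\sim_\lambda1$ means that, for each $\epsilon>0$, only $o(N)$ eigenvalues $z$ satisfy $|z-1|\ge\epsilon$. These relations pass to subsequences, so a failure along $\mathcal N$ is a failure for the whole sequence.

### 2.3 Classical results

We use the following facts. See [4] for **T2** and [8, Chapters 0 and 5] for **T3**.

- **T1** (Perron–Frobenius). A real symmetric matrix with negative off-diagonal entries has a simple smallest eigenvalue, and this is the one eigenvalue with a positive eigenvector. For a matrix with positive entries, the eigenvalue with a positive eigenvector is the spectral radius.
- **T2** (Weyl, Horn). We have $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. The product of the moduli of any $q$ eigenvalues of $XY$ is at most $\prod_{j\le q}\sigma_j(X)\sigma_j(Y)$.
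- **T3.** A bounded algebraic subset of $\mathbb C^m$ is finite. If $0$ is an isolated zero of a holomorphic map $\mathbb C^m\to\mathbb C^m$, then the image of every neighbourhood of $0$ contains a neighbourhood of $0$.

## 3 Discretized problem and resonance analysis

### 3.1 Discretization and the τ algebra

Let $t_\alpha(\theta_1,\theta_2)=[4\sin^2(\theta_1/2)+4\sin^2(\theta_2/2)]^s$, and let $T_{(n,n)}(t_\alpha)$ be the two-level Toeplitz matrix it generates. The matrices under study are

$$
B_n=h^{-\alpha}T_{(n,n)}(t_\alpha),\qquad A_n=B_n+D_n(\mu),\qquad P_n=\tau(B_n)+\bar\mu_nI,
$$

where $D_n(\mu)=\operatorname{diag}_{x\in\Omega_h}\mu(x)$. In [1] both $A_n$ and $P_n$ are multiplied by $h^\alpha$, which does not change $P_n^{-1}A_n$.

For $T=[a_{|i-j|}]_{i,j=1}^n$, the natural τ matrix [5] is

$$
[\tau(T)]_{ij}=a_{|i-j|}-a_{i+j}-a_{2n+2-i-j},\qquad a_k:=0\ \text{ for }k\ge n. \tag{1}
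$$

For $j=1,\dots,n$, it has the eigenvector $(\sin(ij\pi h))_{i=1}^n$, with eigenvalue $\sum_{|k|<n}a_{|k|}\cos(kj\pi h)$. On two levels, τ is the linear map with $\tau(T\otimes T')=\tau(T)\otimes\tau(T')$.

**Definition 2.** For $\mu:\overline\Omega\to\mathbb C$ and $M>0$, let $\mu_M=\mu$ where $|\mu|\le M$, and $\mu_M=M$ elsewhere. We call $\mu$ *admissible* if it is unbounded and every $\mu_M$ is Riemann-integrable.

Since $\mu_M\to\mu$ pointwise, these are exactly the hypotheses on $\mu$ in the following result.

**Theorem 1** ([1, Section 4.3, item q2])**.** *If $\mu$ is admissible, $h^\alpha\bar\mu_n\to0$ and the $P_n$ are invertible, then $\{P_n^{-1}A_n\}_n\sim_\sigma1$.*

### 3.2 The lowest eigenvalue of the τ matrix

We use the heat semigroup description of the discrete fractional Laplacian, as in [6]. With $d\nu(t)=\frac{s}{\Gamma(1-s)}t^{-1-s}dt$, we have $\xi^s=\int_0^\infty(1-e^{-t\xi})\,d\nu(t)$ for $\xi\ge0$.

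Let $Y_t$ be $h$ times the difference of two independent Poisson variables of mean $t/h^2$. It is symmetric, and

$$
\mathbb E\cos(\theta Y_t/h)=e^{-4th^{-2}\sin^2(\theta/2)},\qquad \mathbb EY_t^2=2t,\qquad \mathbb EY_t^4=12t^2+2th^2 .
$$

As $h\to0$, $Y_t$ converges in law to a centered Gaussian $W_t$ of variance $2t$. The probabilities $p_t(k)=\mathbb P(Y_t=kh)$ equal $e^{-2t/h^2}\mathrm I_{|k|}(2t/h^2)$, where $\mathrm I_k$ is the modified Bessel function. Hence they are positive and strictly decreasing in $|k|$.

Setting $G_t=[p_t(i-j)]_{i,j=1}^n$ and $E_t=\tau(G_t)$, we obtain

$$
B_n=\int_0^\infty(I-G_t\otimes G_t)\,d\nu(t),\qquad \tau(B_n)=\int_0^\infty(I-E_t\otimes E_t)\,d\nu(t). \tag{2}
$$

Finally, let $\phi(x)=\sin(\pi x_1)\sin(\pi x_2)$ in $\Omega$ and $\phi=0$ outside. Let $v$ be its restriction to $\Omega_h$, so that $\|v\|^2=h^{-2}/4$.

**Lemma 1.** *The following statements hold.*

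1. *The off-diagonal entries of $\tau(B_n)$ are negative. The matrix $H_n=\tau(B_n)-B_n$ has nonnegative entries, and its row $x$ has sum at most $C\rho(x)^{-\alpha}$.*
2. *The smallest eigenvalue $\lambda_n$ of $\tau(B_n)$ is simple, has eigenvector $v$, and converges to a number $\Lambda>0$.*
3. *The $j$-th smallest eigenvalue of $\tau(B_n)$ is at least $j^s-C$, and $\|\tau(B_n)\|\le Ch^{-\alpha}$.*
4. *Every eigenvalue other than $\lambda_n$ is at least $\lambda_n+c$.*

**Proof.** *Item 1.* In (1) at most one of the subtracted terms is present, and its index exceeds $|i-j|$. Therefore $0<[E_t]_{ij}\le[G_t]_{ij}$, and the sign assertions follow from (2).

Put $\delta=\min\{ih,1-ih\}$. Row $i$ of $G_t-E_t$ has sum at most $\mathbb P(|Y_t|>\delta)\le\min\{1,2t/\delta^2\}$. The row sums of $G_t$ and $E_t$ are at most 1, and

$$
G_t\otimes G_t-E_t\otimes E_t=(G_t-E_t)\otimes G_t+E_t\otimes(G_t-E_t).
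$$

So row $x$ of $H_n$ has sum at most $2\int\min\{1,2t/\rho(x)^2\}\,d\nu=C\rho(x)^{-\alpha}$.

*Items 2 and 3.* The eigenvalues of $E_t$ are $e_j(t)=\mathbb E[\cos(j\pi Y_t);\,|Y_t|<nh]$. Those of $\tau(B_n)$ are

$$
\lambda_{jk}=\int_0^\infty(1-e_je_k)\,d\nu,\qquad 1\le j,k\le n .
$$

Let $\omega_j=4h^{-2}\sin^2(j\pi h/2)\in[4j^2,\pi^2j^2]$. The moments of $Y_t$ give

$$
|e_j(t)-e^{-t\omega_j}|\le\mathbb P(|Y_t|\ge1/2)\le C\min\{1,\ t,\ t^2+th^2\}. \tag{3}
$$

It follows that $|\lambda_{jk}-(\omega_j+\omega_k)^s|\le C$. At most $R$ pairs of positive integers satisfy $j^2+k^2\le R$, and item 3 follows.

The eigenvector $v$ of $\lambda_{11}$ is positive, so $\lambda_n=\lambda_{11}$ is the simple smallest eigenvalue by **T1**. By (3), $0\le1-e_1^2\le C\min\{1,t\}$. Dominated convergence now gives

$$
\lambda_n\to\Lambda:=\int_0^\infty\Big(1-\mathbb E\big[\cos(\pi W_t);\,|W_t|<1\big]^2\Big)\,d\nu(t)>0 .
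$$

*Item 4.* By **T1** applied to $E_t$, we have $|e_k|\le e_1$ for all $k$. Hence, for $j\ge2$,

$$
\lambda_{jk}-\lambda_{11}\ge\int_0^\infty e_1\,(e_1-|e_j|)\,d\nu ,
$$

and the integrand is nonnegative. For $t\ge h^2$, (3) gives

$$
e_1\ge e^{-\pi^2t}-Ct^2,\qquad e_1-|e_j|\ge e^{-\pi^2t}-e^{-16t}-Ct^2 .
$$

Thus there is $t_0>0$ such that the integrand is at least $t/2$ on $[t_0,2t_0]$ whenever $h^2\le t_0$. The case $k\ge2$ is symmetric. •

### 3.3 A resonant wave number

Define

$$
\mu_*(x)=-\frac{(-\Delta)^s\phi(x)}{\phi(x)}\quad(x\in\Omega),\qquad\qquad m_n(x)=-\frac{(B_nv)(x)}{v(x)}\quad(x\in\Omega_h).
$$

By construction, $B_n+\operatorname{diag}(m_n)$ and $\tau(B_n)-\lambda_nI$ have the common null vector $v$.

We say that grid functions $f_n:\Omega_h\to\mathbb C$ *converge locally* to $\mu_*$ if $\max_{\mathcal K\cap\Omega_h}|f_n-\mu_*|\to0$ for every compact $\mathcal K\subset\Omega$.

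**Lemma 2.** *The following statements hold.*

1. *The function $\mu_*$ is real-valued, real-analytic and unbounded in $\Omega$.*
2. *We have $|m_n|\le C\rho^{-2}$, and $m_n$ converges locally to $\mu_*$.*
3. *We have $0\le\mu_*+\Lambda\le C\rho^{-2}$.*

**Proof.** *Item 1.* On the whole plane, $\sin(\pi x_1)\sin(\pi x_2)$ is an eigenfunction of $(-\Delta)^s$ with eigenvalue $(2\pi^2)^s$. Removing its part outside $\Omega$ gives

$$
\mu_*(x)=-(2\pi^2)^s-\frac{c_\alpha}{\phi(x)}\int_{\Omega^c}\frac{\sin(\pi y_1)\sin(\pi y_2)}{|x-y|^{2+\alpha}}\,dy ,
$$

which is real-analytic in $\Omega$. For $y\in\Omega^c$ near $(0,1/2)$, the numerator is at most $-c|y_1|$. Since $\alpha>1$, Fatou's lemma shows that the integral tends to $-\infty$ as $x\to(0,1/2)$.

*Item 2.* Let $f(\xi)=\sin(\pi\xi)$ on $[0,1]$ and $f=0$ elsewhere. For $0<\xi<1$ put $r_t(\xi)=\mathbb Ef(\xi+Y_t)/f(\xi)$. By (2),

$$
m_n(x)=\int_0^\infty\big(r_t(x_1)r_t(x_2)-1\big)\,d\nu(t). \tag{4}
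$$

With $\delta=\min\{\xi,1-\xi\}$ we have $f(\xi)\ge2\delta$ and, for all real $y$,

$$
|f(\xi+y)-f(\xi)|\le\min\{1,\pi|y|\},\qquad |f(\xi+y)-f(\xi)-f'(\xi)y|\le Cy^2/\delta .
$$

The second bound is Taylor's formula when $|y|\le\delta$, and it follows from the first otherwise. Taking expectations,

$$
|r_t(\xi)-1|\le C\min\{t/\delta^2,\ \sqrt t/\delta,\ 1/\delta\}.
$$

Since $|rr'-1|\le|r-1|+|r'-1|+|r-1||r'-1|$, the integrand in (4) is at most $C\rho(x)^{-2}\min\{1,t\}$ in modulus. This proves the bound on $m_n$.

Now let $x^{(n)}\in\Omega_h$ tend to $x\in\Omega$ along any subsequence. Since $Y_t\to W_t$ in law and $f$ is bounded and Lipschitz, dominated convergence gives

$$
m_n(x^{(n)})\to\frac1{\phi(x)}\int_0^\infty\big(e^{t\Delta}\phi(x)-\phi(x)\big)\,d\nu(t)=\mu_*(x).
$$

The last equality is the semigroup formula for $(-\Delta)^s$ [10]. As $\mu_*$ is continuous, local convergence follows.

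*Item 3.* By Lemma 1, $m_n+\lambda_n=(H_nv)/v\ge0$. It remains to pass to the limit here and in the bound of item 2. •

The sign of $H_n$ is a discrete analogue of the comparison between the spectral and restricted fractional Laplacians in [13]. The next lemma assembles grid functions into one wave number.

**Lemma 3.** *Let $f_n$, $n\in\mathcal N$, converge locally to $\mu_*$. Define $\mu=f_n$ on the grid of index $n\in\mathcal N$, $\mu=\mu_*$ at all other points of $\Omega$, and $\mu=0$ on $\partial\Omega$. Then $\mu$ is well defined, admissible, and continuous at every point of $\Omega$ outside these grids.*

**Proof.** Grids associated with distinct primes are disjoint, so $\mu$ is well defined. Let $x\in\Omega$ lie on none of them. A small neighbourhood of $x$ avoids any given finite number of grids, and on the remaining ones $\mu-\mu_*$ is uniformly small near $x$. Hence $\mu$ is continuous at $x$, and so is $\mu_M$ unless $|\mu_*(x)|=M$.

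The level sets of a nonconstant real-analytic function have measure zero. Thus $\mu_M$ is bounded and continuous almost everywhere, that is, Riemann-integrable. Finally, $\mu$ is unbounded by Lemma 2. •

## 4 Preconditioning

### 4.1 Eigenvalue placement near a common null vector

**Lemma 4.** *Let $K\in\mathbb C^{m\times m}$, and let $Q\in\mathbb R^{m\times m}$ be symmetric positive semidefinite. Assume that $\ker Q$ is spanned by a vector $u$ with no zero entries, and that $Ku=0$. Let $\Psi(d,\zeta;z)$ be a polynomial in $(d,\zeta,z)\in\mathbb C^m\times\mathbb C\times\mathbb C$ such that*

$$
\Psi(d,0;z)=\det\big(K+\operatorname{diag}(d)-zQ\big).
$$

*Fix $\eta>0$ and a monic polynomial $\chi$ of degree $m$. Then, for every sufficiently small $\zeta$, there is $d$ with $\|d\|_\infty<\eta$ such that $\chi$ divides $\Psi(d,\zeta;\cdot)$.*

**Proof.** Let $Z$ be the algebraic set of those $d$ for which $\Psi(d,0;\cdot)$ vanishes identically. It contains $0$, because $(K-zQ)u=0$ for all $z$.

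We claim that $Z$ is bounded. Otherwise there are $d^{(k)}\in Z$ with $R_k=\|d^{(k)}\|\to\infty$ and $d^{(k)}/R_k\to e\ne0$. Passing to the limit in $R_k^{-m}\Psi(d^{(k)},0;R_kz)=0$ gives

$$
0=\det(\operatorname{diag}(e)-zQ)=\sum_{J\subseteq S}\Big(\prod_{j\in J}e_j\Big)(-z)^{m-|J|}\det Q[J^c]\qquad\text{for all }z .
$$

Here $S\neq\emptyset$ is the support of $e$, $Q[J^c]$ is the principal submatrix on the complement of $J$, and the empty determinant is 1.

Only $J=S$ contributes to the power $z^{m-|S|}$, so $\det Q[S^c]=0$. Since $Q$ is semidefinite, a null vector of $Q[S^c]$, extended by zeros, lies in $\ker Q$. This is impossible because $u$ has no zero entries. Hence $Z$ is bounded, and therefore finite by **T3**.

Let $\Phi(d,\zeta)\in\mathbb C^m$ be the coefficient vector of the remainder of $\Psi(d,\zeta;\cdot)$ on division by $\chi$. It is polynomial in $(d,\zeta)$. As $\det Q=0$, the polynomial $\Psi(d,0;\cdot)$ has degree less than $m$. So $\Phi(d,0)=0$ exactly when $d\in Z$.

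The origin is therefore an isolated zero of the map $(d,\zeta)\mapsto(\Phi(d,\zeta),\zeta)$ from $\mathbb C^{m+1}$ to itself. By **T3**, the image of $\{\|d\|_\infty<\eta\}\times\mathbb C$ contains $(0,\zeta)$ for every small $\zeta$. •

### 4.2 The case of a positive definite preconditioner

**Theorem 2.** *Let $\eta\in(0,1)$ and, for each $n\in\mathcal N$, let $\chi_n$ be any monic complex polynomial of degree $n^2$. There exist an admissible $\mu$ and real shifts $\bar\mu_n\to-\Lambda$ such that:*

- **a1.** *$\mu=\mu_*$ outside a countable subset of $\Omega$, and $|\mu|\le C\rho^{-2}$, $|\operatorname{Im}\mu|\le\eta$ throughout $\Omega$;*
- **a2.** *$P_n$ is real symmetric positive definite for every $n\in\mathcal N$;*
- **a3.** *$\{P_n^{-1}A_n\}_{n\in\mathcal N}\sim_\sigma1$;*
- **a4.** *$\det(zI-P_n^{-1}A_n)=\chi_n(z)$ for every $n\in\mathcal N$.*

**Proof.** By Lemma 1 and the definition of $m_n$, Lemma 4 applies with $u=v$ and

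$$
K=B_n+\operatorname{diag}(m_n),\qquad Q=\tau(B_n)-\lambda_nI,\qquad \Psi(d,\zeta;z)=\det\big(K+\operatorname{diag}(d)-z(Q+\zeta I)\big).
$$

It yields a real $\zeta_n\in(0,1/n)$ and a vector $d_n$ with $\|d_n\|_\infty<\eta/n$ such that $\chi_n$ divides $\Psi(d_n,\zeta_n;\cdot)$.

By Lemma 2, $f_n=m_n+d_n$ converges locally to $\mu_*$. Let $\mu$ be the admissible function given by Lemma 3, and set $\bar\mu_n=\zeta_n-\lambda_n$. Item **a1** follows from Lemma 2, and **a2** from $P_n=Q+\zeta_nI$. Item **a3** follows from Theorem 1, with $\bar\mu_n=0$ for $n\notin\mathcal N$. Finally,

$$
\Psi(d_n,\zeta_n;z)=(-1)^N\det(P_n)\det(zI-P_n^{-1}A_n).
$$

The characteristic polynomial is thus divisible by $\chi_n$. Both are monic of degree $N$, which proves **a4**. •

**Remark 1.** Primality is used only to assemble the $f_n$ into one function. If the wave number may depend on $n$, then **a2** and **a4** can be achieved for every $n\ge n_0$. Interpolating $f_n$ bilinearly, one does so with continuous wave numbers that converge to $\mu_*$ uniformly on compact subsets of $\Omega$.

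### 4.3 The case of the arithmetic average

We now impose the shift used in practice,

$$
\bar\mu_n=\frac1N\sum_{x\in\Omega_h}\mu(x). \tag{5}
$$

The idea is to assign large values of opposite sign to the nodes $a=(h,h)$ and $b=(h,2h)$. Their sum adjusts the average. Their size effectively removes the two nodes from the pencil, so the resonance occurs in a principal submatrix of $P_n$ rather than in $P_n$.

Let $\Omega_h'=\Omega_h\setminus\{a,b\}$, and let $\lambda_n'$ be the smallest eigenvalue of $\tau(B_n)[\Omega_h']$. By **T1** it is simple and has a positive eigenvector $u$. Extend $u$ by zero at $a$ and $b$, and scale it so that $u-v\perp v$. This is possible because $u^Tv>0$. Put $m_n'=-(B_nu)/u$ on $\Omega_h'$.

**Lemma 5.** *We have $ch^6\le\lambda_n'-\lambda_n\le Ch^{6-\alpha}$. Moreover, $m_n'$ converges locally to $\mu_*$, whatever values it is given at $a$ and $b$.*

**Proof.** Let $L=\tau(B_n)-\lambda_nI$ and $\delta_n=\lambda_n'-\lambda_n$. Let $v_0$ equal $v$ at $a,b$ and vanish elsewhere, so that $ch^4\le\|v_0\|^2\le Ch^4$. Since $Lv=0$, the trial vector $v-v_0$ gives

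$$
0\le\delta_n\le\frac{v_0^TLv_0}{\|v-v_0\|^2}\le Ch^{6-\alpha}.
$$

By item 4 of Lemma 1,

$$
c\|u-v\|^2\le(u-v)^TL(u-v)=u^TLu=\delta_n\big(\|v\|^2+\|u-v\|^2\big).
$$

As $\delta_n\to0$, this yields $\|u-v\|^2\le C\delta_nh^{-2}$. On the other hand, $u$ vanishes at $a$ and $b$, so $\|u-v\|^2\ge\|v_0\|^2\ge ch^4$. Hence $\delta_n\ge ch^6$. We also get $\|u-v\|_\infty^2\le Ch^{4-\alpha}\to0$.

On $\Omega_h'$ we have $\tau(B_n)u=\lambda_n'u$, and so

$$
m_n'-m_n=-\delta_n+\frac{H_nu}{u}-\frac{H_nv}{v}.
$$

A fixed compact subset of $\Omega$ excludes $a$ and $b$ for large $n$. On it, $v$ is bounded below and the row sums of $H_n$ are bounded. The right-hand side therefore tends to zero uniformly there, and Lemma 2 concludes the proof. •

**Theorem 3.** *Let $\eta\in(0,1)$ and, for each $n\in\mathcal N$, let $\chi_n$ be any monic complex polynomial of degree $n^2-2$. There exists an admissible $\mu$ such that, with the shifts (5):*

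- **b1.** *$\mu=\mu_*$ outside a countable subset of $\Omega$, and $|\operatorname{Im}\mu|\le\eta$ throughout $\Omega$;*
- **b2.** *along $\mathcal N$ the shifts are real and tend to $-\Lambda$, and $\|P_n^{-1}\|\le Cn^6$;*
- **b3.** *$\{P_n^{-1}A_n\}_{n\in\mathcal N}\sim_\sigma1$;*
- **b4.** *$\chi_n$ divides the characteristic polynomial of $P_n^{-1}A_n$ for every $n\in\mathcal N$.*

**Proof.** For $d:\Omega_h'\to\mathbb C$ and $\zeta\neq0$, define a grid function $f$ by

$$
f=m_n'+d\ \text{ on }\Omega_h',\qquad f(a)=\frac1\zeta,\qquad f(b)=-\frac1\zeta-N\lambda_n'-\sum_{x\in\Omega_h'}f(x).
$$

Its average is $-\lambda_n'$ for all $d$ and $\zeta$, so (5) gives $P_n=\tau(B_n)-\lambda_n'I$. One eigenvalue of this matrix is $\lambda_n-\lambda_n'$, and the others are bounded below by a positive constant. Lemma 5 then gives **b2**.

Multiply rows $a$ and $b$ of $B_n+\operatorname{diag}(f)-zP_n$ by $\zeta$ and $-\zeta$ respectively, and call the resulting determinant $\Psi(d,\zeta;z)$. It is a polynomial in all its variables. At $\zeta=0$ these two rows become the corresponding rows of the identity. Hence $\Psi(d,0;z)=\det(K+\operatorname{diag}(d)-zQ)$, where

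$$
K=B_n[\Omega_h']+\operatorname{diag}(m_n'),\qquad Q=\tau(B_n)[\Omega_h']-\lambda_n'I .
$$

These matrices satisfy the hypotheses of Lemma 4, with common null vector $u|_{\Omega_h'}$. Choose a small real $\zeta_n>0$ and $d_n$ with $\|d_n\|_\infty<\eta/N$ such that $\chi_n$ divides $\Psi(d_n,\zeta_n;\cdot)$.

The corresponding grid functions $f_n$ satisfy $|\operatorname{Im}f_n|\le\eta$, and they converge locally to $\mu_*$ by Lemma 5. Lemma 3 gives an admissible $\mu$ satisfying **b1**, and Theorem 1 gives **b3** as before. Since $\Psi(d_n,\zeta_n;z)=-\zeta_n^2\det(A_n-zP_n)$, item **b4** follows. •

**Corollary 1.** *For every measurable $\psi:[0,1]\to\mathbb C$, each of Theorems 2 and 3 provides an example with*

$$
\{P_n^{-1}A_n\}_{n\in\mathcal N}\sim_\sigma1,\qquad \{P_n^{-1}A_n\}_{n\in\mathcal N}\sim_\lambda\psi .
$$

*Each also provides an example with no eigenvalue distribution.*

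**Proof.** Choose the roots of $\chi_n$ so that their empirical measures converge weakly to the law of $\psi$. Two additional eigenvalues do not affect the limit. For the last assertion, alternate between placing all the roots at $1$ and placing them all at $2$. •

**Remark 2.** In these examples the loss of the canonical distribution is caused by preconditioning. The Hermitian matrices $h^\alpha P_n$ and $h^\alpha(B_n+D_n(\operatorname{Re}\mu))$ have eigenvalue distribution $t_\alpha$ by the GLT analysis of [1]. By [3], the distribution of a Hermitian sequence is unchanged by perturbations of Frobenius norm $o(\sqrt N)$. Since $\operatorname{Im}\mu$ is bounded, $\{h^\alpha A_n\}_n\sim_\lambda t_\alpha$ as well.

### 4.4 Necessary conditions for the loss of the cluster

Let $q_n(\epsilon)$ be the number of eigenvalues $z$ of $P_n^{-1}A_n$ with $|z-1|\ge\epsilon$. The proof below passes from singular values to eigenvalues by Weyl's inequality, in the spirit of [14].

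**Theorem 4.** *Assume that $|\mu|\le C\rho^{-\gamma}$ throughout $\Omega$ for some $\gamma\ge2$, that the shifts $\bar\mu_n\in\mathbb C$ are bounded, and that the $P_n$ are invertible. Let $\beta=s/(2\gamma+2s)$ and $\epsilon>0$. Then, along any infinite set of indices:*

- **c1.** *for all large $n$,*
$$
q_n(\epsilon)\le N^{1-\beta}+C\,\frac{\log^+\|P_n^{-1}\|}{\log n};
$$
- **c2.** *if $\|A_n^{-1}\|$ grows at most polynomially, then $q_n(\epsilon)=O(N^{1-\beta})$;*
- **c3.** *if $\gamma=2$, $\mu$ is continuous almost everywhere, $\bar\mu_n\to-\Lambda$ and $\int_\Omega(\mu-\mu_*)\phi^2\ne0$, then $q_n(\epsilon)=O(N^{1-\beta})$, however large $\|P_n^{-1}\|$ may be.*

**Proof.** Let $R=A_n-P_n=D_n(\mu)-H_n-\bar\mu_nI$. This matrix is complex symmetric, and by Lemma 1 its row $x$ has absolute sum at most $C\rho(x)^{-\gamma}$. In particular $\|R\|\le Cn^\gamma$.

At most $4ln$ nodes have $\rho\le lh$, so the $j$-th smallest value of $\rho$ on $\Omega_h$ is at least $j/(8N)$. Setting to zero the rows and columns of the $j-1$ nodes nearest the boundary is a change of rank at most $2j-2$. It leaves a matrix of norm at most $C(N/j)^\gamma$. Therefore

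$$
\sigma_j(R)\le C(N/j)^\gamma,\qquad 1\le j\le N. \tag{6}
$$

Let $|w|\le1$, and suppose that $S=P_n+wR$ is invertible and that, for some integer $k\ge1$,

$$
\sigma_j(S^{-1})\le Cj^{-s}\qquad\text{for all }j>k. \tag{7}
$$

An eigenvalue $z$ of $P_n^{-1}A_n$ corresponds, with multiplicity, to the eigenvalue $(z-1)/(1+w(z-1))$ of $S^{-1}R$. The latter has modulus at least $\epsilon/(1+\epsilon)$ when $|z-1|\ge\epsilon$.

Put $q=q_n(\epsilon)$ and suppose $q\ge N^{1-\beta}$. By **T2**, (6), (7) and $q!\ge(q/e)^q$,

$$
\Big(\frac{\epsilon}{1+\epsilon}\Big)^q\le\Big(k^s\max\{1,\|S^{-1}\|\}\Big)^k\Big(CN^{-s}(N/q)^{\gamma+s}\Big)^q .
$$

By the choice of $\beta$, the last bracket is at most $Cn^{-s}$. Taking logarithms, we conclude that for large $n$

$$
q_n(\epsilon)\le\max\Big\{N^{1-\beta},\ \ Ck\,\frac{\log k+\log^+\|S^{-1}\|}{\log n}\Big\}. \tag{8}
$$

By Lemma 1, the $j$-th smallest singular value of $P_n$ is at least $j^s-C$. So for $w=0$ condition (7) holds with $k$ independent of $n$, and (8) gives **c1**.

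For general $w$, take $k=\lceil N^{1-\beta}\rceil$. For $j>k$ we have $(N/j)^\gamma\le j^sn^{-s}$. By **T2** and (6), for large $n$ the $j$-th smallest singular value of $S$ is at least

$$
(j/2)^s-C-C(2N/j)^\gamma\ge cj^s .
$$

Thus (7) holds, and (8) gives $q_n(\epsilon)=O(N^{1-\beta})$ whenever $\|S^{-1}\|$ grows at most polynomially. The choice $w=1$ proves **c2**.

For **c3** it remains to find a suitable $w$. Put $\hat v=v/\|v\|$, $\zeta_n=\lambda_n+\bar\mu_n$ and $\ell_n=\hat v^TR\hat v$, and note that $\zeta_n\to0$. Since $\phi\le\pi\rho$, the functions $\mu\phi^2$ and $m_n\phi^2$ are uniformly bounded. The first is Riemann-integrable, and Lemma 2 gives

$$
\ell_n=4h^2\sum_{x\in\Omega_h}\big(\mu(x)-m_n(x)\big)\phi(x)^2-\zeta_n\ \longrightarrow\ 4\int_\Omega(\mu-\mu_*)\phi^2\ne0 .
$$

Take $w=\pm n^{-5}$, with the sign chosen so that $|\zeta_n+w\ell_n|\ge|w\ell_n|$. In a real orthonormal basis starting with $\hat v$,

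$$
S=\begin{pmatrix}\zeta_n+w\ell_n&O(n^{-3})\\O(n^{-3})&P_\perp+O(n^{-3})\end{pmatrix},
$$

where the errors are in the spectral norm, and $\|P_\perp^{-1}\|\le C$ for large $n$ by item 4 of Lemma 1. The Schur complement of the lower right block is $\zeta_n+w\ell_n+O(n^{-6})$, whose modulus is at least $cn^{-5}$. Hence $\|S^{-1}\|\le Cn^5$, as required. •

**Remark 3.** Suppose that a fixed positive fraction of the roots of $\chi_n$ stays away from 1. By **c1**, every example as in Theorem 2 has $\|P_n^{-1}\|\ge\exp(cn^2\log n)$ for large $n\in\mathcal N$. For the same reason, the wave number in Theorem 3 must violate every bound $C\rho^{-\gamma}$.

**Remark 4.** At the resonance $\bar\mu_n\to-\Lambda$, the wave number of Theorem 2 is as small as possible in the following sense. Let $\mu$ be continuous almost everywhere, with $|\mu|\le C\rho^{-2}$, and suppose that

$$
|\mu+\Lambda|\le\vartheta\,(\mu_*+\Lambda)\qquad\text{almost everywhere.}
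$$

If $\vartheta<1$, then Lemma 2 gives

$$
\operatorname{Re}\int_\Omega(\mu-\mu_*)\phi^2\le(\vartheta-1)\int_\Omega(\mu_*+\Lambda)\phi^2<0,
$$

and the eigenvalues cluster at 1 by **c3**. If $\vartheta=1$, Theorem 2 shows that they can be arbitrary along $\mathcal N$.

## 5 Conclusions

For unbounded complex-valued wave numbers, the hypotheses that give the singular value cluster in [1] determine no eigenvalue distribution. This remains true if one also requires a positive definite preconditioner. It also remains true if one requires the averaged shift together with polynomial conditioning. Additional assumptions are therefore necessary, and Theorem 4 provides three sufficient ones for bounded shifts and polynomial growth of $\mu$ at the boundary. The examples are finely tuned and do not conflict with the good numerical behaviour reported in [1].

The following questions are not settled here.

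- Can the cluster be lost for one fixed $\mu$ that is continuous in $\Omega$, or for a bounded Riemann-integrable $\mu$?
- Can an admissible $\mu$ destroy the cluster for the unshifted preconditioner $\tau(B_n)$, or the distribution $t_\alpha$ of $\{h^\alpha A_n\}_n$? The corresponding pencils are never singular, so Lemma 4 does not apply.
- Is the threshold $\exp(cn^2\log n)$ attained? The proof of Theorem 2 gives no upper bound on $\|P_n^{-1}\|$.

## References

[1] A. Adriani, R.L. Sormani, C. Tablino-Possio, R. Krause, S. Serra-Capizzano, Asymptotic spectral properties and preconditioning of an approximated nonlocal Helmholtz equation with fractional Laplacian and variable coefficient wave number μ, Linear Algebra Appl. 708 (2025), 551–584; arXiv:2402.10569.

[2] A. Adriani, S. Serra-Capizzano, C. Tablino-Possio, Clustering/distribution analysis and preconditioned Krylov solvers for the approximated Helmholtz equation and fractional Laplacian in the case of complex-valued, unbounded variable coefficient wave number μ, Algorithms 17 (2024), 100.

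[3] G. Barbarino, S. Serra-Capizzano, Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations, Numer. Linear Algebra Appl. 27 (2020), e2286.

[4] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[5] D. Bini, M. Capovani, Spectral and computational properties of band symmetric Toeplitz matrices, Linear Algebra Appl. 52/53 (1983), 99–126.

[6] Ó. Ciaurri, L. Roncal, P.R. Stinga, J.L. Torrea, J.L. Varona, Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications, Adv. Math. 330 (2018), 688–738.

[7] S. Friedland, Inverse eigenvalue problems, Linear Algebra Appl. 17 (1977), 15–51.

[8] P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[9] Z.P. Hao, Z.Q. Zhang, R. Du, Fractional centered difference scheme for high-dimensional integral fractional Laplacian, J. Comput. Phys. 424 (2021), 109851.

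[10] M. Kwaśnicki, Ten equivalent definitions of the fractional Laplace operator, Fract. Calc. Appl. Anal. 20 (2017), 7–51.

[11] T.-Y. Li, F. Chen, H.W. Sun, T. Sun, Preconditioning technique based on sine transformation for nonlocal Helmholtz equations with fractional Laplacian, J. Sci. Comput. 97 (2023), 17.

[12] M. Lotz, V. Noferini, Wilkinson's bus: weak condition numbers, with an application to singular polynomial eigenproblems, Found. Comput. Math. 20 (2020), 1439–1473; arXiv:1905.05466.

[13] R. Musina, A.I. Nazarov, On fractional Laplacians, Comm. Partial Differential Equations 39 (2014), 1780–1790.

[14] S. Serra-Capizzano, D. Bertaccini, G.H. Golub, How to deduce a proper eigenvalue cluster from a proper singular value cluster in the nonnormal case, SIAM J. Matrix Anal. Appl. 27 (2005), 82–86.

[15] J.H. Wilkinson, Kronecker's canonical form and the QZ algorithm, Linear Algebra Appl. 28 (1979), 285–303.
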